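\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\DeclareMathOperator{\rank}{rank}
\newcommand{\transp}{\mathsf{T}}
\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\title{\LARGE\bf A Counting Proof of the Target Controllability Criterion for Generically Diagonalizable Networks and for Targets with Self-Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montanari, Duan, and Motter characterized target controllability by two graph conditions, one on paths and one on dilations. They assumed that every target has a self-edge or that the system matrix has a diagonalizable realization. We give a short, self-contained proof of their criterion by counting the parameters in an eigenvector equation. The self-edge case is proved as stated. The diagonalizable case is false if the realization is arbitrary, as a six-node example shows. We prove it when the realization has maximal rank, which covers every generically diagonalizable network. Under this maximal-rank hypothesis, and with target observability defined generically, the same count proves their strong duality theorem.
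\end{abstract}

\section{Introduction}

A network with independent edge weights is generically controllable exactly when every node can be reached from a driver and no set of nodes has a dilation \cite{Lin}. Often only a set of target nodes has to be controlled. The corresponding question is harder, because it concerns the rank of selected rows of the controllability matrix, whose entries are not independent. For general networks, Murota and Poljak obtained upper and lower bounds on this rank \cite{MP}. A recent account of the problem is given in \cite{Peruzzo}.

Exact criteria are known for special classes, including symmetric systems \cite{Li} and generically diagonalizable systems \cite{ZFDdiag}. The main theorem of Montanari, Duan, and Motter \cite[Th.~2]{MDM} states that Lin's two conditions, suitably restricted to the targets, characterize target controllability under either of two hypotheses. One is that every target has a self-edge. The other is that some realization of the system matrix is diagonalizable. They use the theorem to relate target controllability to target observability.

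In this letter, we derive the criterion (Theorem~\ref{thm.ctrb}) from one observation. An uncontrollable left eigenvector supported on a set $\mathcal S$ determines one edge weight for each predecessor of $\mathcal S$, while the eigenvector and its eigenvalue contain at most $|\mathcal S|$ free parameters. Comparing these two numbers gives both graph conditions (Lemma~\ref{lem.count}). The proof needs no cacti, matchings, or perturbation arguments, and it does not invoke Lin's theorem.

One correction to \cite{MDM} is needed for this theorem: we require the diagonalizable realization to have maximal rank, since the statement is false for arbitrary realizations (Example~\ref{ex.rank}). The self-edge hypothesis is unchanged, and the restriction on the input matrix in \cite{MDM} is removed. We also prove weak duality, with no hypothesis on the network, and strong duality, under the maximal-rank hypothesis and a generic definition of target observability (Section~\ref{sec.dual}). Section~\ref{sec.examples} contains counterexamples to the unrestricted statements.

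\section{Preliminaries}

We study the system
\begin{equation}
 \dot x=Ax+Bu,\qquad y=Cx,\qquad z=Fx,
\end{equation}
with $n$ state variables. The matrix $F$ selects the $r$ coordinates in a target set $\mathcal T$. Repeating its rows or scaling them by nonzero numbers would change nothing below.

Let $\mathcal C=[B\;\,AB\;\cdots\;A^{n-1}B]$, and let $\mathcal O$ be the observability matrix of $(C,A)$. We take the usual rank tests \cite[Sec.~II]{MDM} as definitions. The triple $(A,B;F)$ is \emph{output controllable} if $\rank F\mathcal C=r$. The triple $(C,A;F)$ is \emph{functionally observable} if appending the rows of $F$ to $\mathcal O$ does not increase its rank, that is, if $\ker\mathcal O\subseteq\ker F$.

Both properties can be read from the space of complex row vectors
\begin{equation}
 \mathcal W=\{w: wA^kB=0\text{ for all }k\ge0\}.
\end{equation}
This space is invariant under $w\mapsto wA$. By the Cayley--Hamilton theorem it is the left kernel of $\mathcal C$. The dual triple $(B^\transp,A^\transp;F)$ has $\mathcal O=\mathcal C^\transp$. Hence:
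\begin{itemize}
\item[(C)] $(A,B;F)$ is output controllable if and only if no nonzero $w\in\mathcal W$ is supported in $\mathcal T$.
\item[(O)] $(B^\transp,A^\transp;F)$ is functionally observable if and only if every $w\in\mathcal W$ vanishes on $\mathcal T$.
\end{itemize}

\section{Target Controllability and Observability}

\subsection{Structured systems and generic weights}

In a \emph{structured} pair $(A,B)$, each entry is either a fixed zero or a free parameter. Its graph $\mathcal G$ has state nodes $\mathcal X=\{x_1,\dots,x_n\}$ and driver nodes $\mathcal U$, which together index the columns of $M=[A\;\,B]$. There is an edge $v\to x_i$, with \emph{weight} $M_{iv}$, whenever that entry is free. We identify $x_i$ with its index $i$.

For $\mathcal S\subseteq\mathcal X$, let $P(\mathcal S)\subseteq\mathcal X\cup\mathcal U$ be the set of nodes with an edge into $\mathcal S$. The set $\mathcal S$ has a \emph{dilation} if $|P(\mathcal S)|<|\mathcal S|$. Paths may revisit nodes. A state node is \emph{reachable} if a path leads to it from a driver.

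A \emph{realization} assigns real values to the weights. It is \emph{generic} if these values are algebraically independent over $\mathbb Q$. Almost every realization is generic, because the zero sets of the countably many nonzero rational polynomials have measure zero. We use two elementary facts.
\begin{itemize}
\item[(F1)] A matrix whose entries are integer polynomials in the weights attains its maximal rank at every generic realization. Indeed, a minor that is nonzero somewhere is a nonzero polynomial.
\item[(F2)] A field generated over $\mathbb Q$ by $k$ elements contains no set of more than $k$ algebraically independent elements \cite[Ch.~VIII, \S1]{Lang}.
\end{itemize}
In this section and in the Appendix, $A$ and $B$ in a formula denote a fixed generic realization. Other realizations carry a hat.

\begin{lem}\label{lem.count}
Let $(A,B)$ be generic. Suppose that $wA=\lambda w$ and $wB=0$, where $\lambda\in\mathbb C$ and $w\ne0$ has support $\mathcal S$.
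\begin{enumerate}
\item[(a)] If $\lambda=0$, then $\mathcal S$ has a dilation.
\item[(b)] If $\lambda\ne0$, then no node of $\mathcal S$ is reachable.
\end{enumerate}
\end{lem}

\begin{proof}
Scale $w$ so that one entry equals $1$, and set $w_v=0$ for $v\in\mathcal U$. The hypothesis reads
\begin{equation}\label{eq.column}
 \sum_{i\in\mathcal S}w_iM_{iv}=\lambda w_v
 \qquad(v\in\mathcal X\cup\mathcal U).
\end{equation}
For each $v\in P(\mathcal S)$, choose one edge from $v$ into $\mathcal S$ and solve \eqref{eq.column} for its weight. This is possible because $w_i\neq0$ on $\mathcal S$. The chosen weights lie in different columns, so each is a rational function of $\lambda$, $w$, and the unchosen weights.

Let $m$ be the total number of weights. All of them lie in the field generated by the $m-|P(\mathcal S)|$ unchosen weights, $|\mathcal S|-1$ entries of $w$, and $\lambda$. By (F2), $|P(\mathcal S)|\le|\mathcal S|$.

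If $\lambda=0$, the last generator is not needed, so $|P(\mathcal S)|\le|\mathcal S|-1$. If $\lambda\ne0$, the right side of \eqref{eq.column} is nonzero for every $v\in\mathcal S$, so $\mathcal S\subseteq P(\mathcal S)$. Then $P(\mathcal S)=\mathcal S$, and no edge enters $\mathcal S$ from outside.
\end{proof}

Let $\mathcal R$ be the set of reachable nodes. Let $(A_1,B_1)$ be the subsystem on $\mathcal R$, which is again generic, and write $w_{\mathcal R}$ for the restriction of $w$ to $\mathcal R$. The column vectors supported in $\mathcal R$ form an $A$-invariant subspace that contains the columns of $B$. Therefore
\begin{equation}\label{eq.restrict}
 (wA^k)_{\mathcal R}=w_{\mathcal R}A_1^k,\qquad
 wA^kB=w_{\mathcal R}A_1^kB_1 .
\end{equation}

\begin{lem}\label{lem.nil}
If $(A,B)$ is generic and $w\in\mathcal W$, then $w_{\mathcal R}A_1^n=0$ and $w_{\mathcal R}B_1=0$.
\end{lem}

\begin{proof}
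By \eqref{eq.restrict}, $w_{\mathcal R}$ lies in the space $\mathcal W_1$ defined like $\mathcal W$ for $(A_1,B_1)$. Every node of this subsystem is reachable. By Lemma~\ref{lem.count}(b), $A_1$ has no nonzero eigenvalue on the invariant space $\mathcal W_1$, so it is nilpotent there.
\end{proof}

\subsection{The target controllability criterion}

\begin{defin}\label{def.target}
A structured triple $(A,B;F)$ is target controllable if some realization is output controllable. A structured triple $(C,A;F)$ is target observable if its generic realizations are functionally observable.
\end{defin}

By (F1), either property can be tested at any one generic realization. The first definition is that of \cite{MDM}. The second follows Zhang, Fernando, and Darouach \cite{ZFDobs}, whereas \cite{MDM} asks only for some functionally observable realization (see Example~\ref{ex.generic}).

\begin{assump}\label{assump}
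At least one of the following holds:
\begin{enumerate}
\item[(i)] among the realizations of $A$ with maximal rank, there is one, $\hat A$, that is diagonalizable over $\mathbb C$;
\item[(ii)] every target has a self-edge.
\end{enumerate}
\end{assump}

Condition (i) holds if a generic realization is diagonalizable, and in particular if almost all realizations are. By (F1), it implies
\[
 \rank A^2\ge\rank\hat A^2=\rank\hat A=\rank A .
\]
The only consequence of (i) that we use is therefore
\begin{equation}\label{eq.index}
 \ker A^2=\ker A .
\end{equation}

\begin{thm}\label{thm.ctrb}
Under Assumption~\ref{assump}, $(A,B;F)$ is target controllable if and only if
\begin{enumerate}
\item every target is reachable, and
\item no subset of $\mathcal T$ has a dilation in $\mathcal G'$, the union of all paths from drivers to targets.
\end{enumerate}
The two conditions are necessary even without Assumption~\ref{assump}.
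\end{thm}

\begin{proof}
See Appendix.
\end{proof}

\begin{rem}
The criterion is that of \cite[Th.~2]{MDM}, with the rank requirement added to (i). The argument there infers the rank of $F\mathcal C$ from the number of its nonzero columns, which is not valid for dependent entries. Criteria for output controllability and functional observability of generically diagonalizable systems were established by Zhang, Fernando, and Darouach \cite{ZFDdiag}, and we claim no priority for the statements in that class.

Our overall plan is to exclude nonzero uncontrollable modes and then use diagonalizability. This is the plan of Li et al.\ \cite{Li} for symmetric weights, a model not covered here. Their proof uses matchings, resultants, and eigenvalue perturbation bounds to show that the nonzero modes are simple and controllable. In our setting Lemma~\ref{lem.count} does the corresponding work, and the multiplicities of the nonzero eigenvalues play no role.
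\end{rem}

\begin{rem}
The conclusions of the two lemmas are classical. Lemma~\ref{lem.count}(a) is a form of the Frobenius--K\"onig theorem. For Lemma~\ref{lem.count}(b) and Lemma~\ref{lem.nil}, see \cite{HM,vdW}. Algebraically independent weights are used systematically by Murota \cite{Murota}, and counting parameters is a standard device of algebraic geometry. Our contribution is the single count that proves both parts of Lemma~\ref{lem.count} and makes the whole argument self-contained.

The count also gives the sufficiency part of Lin's theorem, since a nonzero $\mathcal W$ contains an eigenvector. Earlier simplified proofs of that theorem are due to Mayeda \cite{Mayeda} and Linnemann \cite{Linnemann}. We have not compared our argument line by line with those in \cite{ZFDdiag,Mayeda,Linnemann}.
\end{rem}

\subsection{Duality}\label{sec.dual}

Every structured triple with sensors can be written as $(B^\transp,A^\transp;F)$. Transposition reverses the edges, turns drivers into sensors and dilations into contractions, and preserves Assumption~\ref{assump}.

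\begin{thm}[Weak duality]\label{thm.weak}
If $(B^\transp,A^\transp;F)$ is target observable, then $(A,B;F)$ is target controllable.
\end{thm}

\begin{proof}
A vector that is supported in $\mathcal T$ and vanishes on $\mathcal T$ is zero. Apply (O) and (C).
\end{proof}

This implication is known for numerical systems \cite{MDMdual}. For the converse, let $\mathcal D$ be the union of the inclusion-minimal sets that have a dilation in $\mathcal G$.

\begin{thm}[Strong duality]\label{thm.strong}
Under Assumption~\ref{assump}(i), and with Definition~\ref{def.target}, the following are equivalent:
\begin{enumerate}
\item[(a)] $(B^\transp,A^\transp;F)$ is target observable;
\item[(b)] $(A,B;F)$ is target controllable and $\mathcal T\cap\mathcal D=\emptyset$;
\item[(c)] every target is reachable and $\mathcal T\cap\mathcal D=\emptyset$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\mathcal N=\{w:wA=0,\ wB=0\}\subseteq\mathcal W$. We first show that $\mathcal D$ is the union of the supports of the vectors in $\mathcal N$.

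A set with a dilation indexes linearly dependent rows of $M$, so it contains the support of a nonzero vector of $\mathcal N$. By Lemma~\ref{lem.count}(a), a minimal such set equals that support. Conversely, suppose that $w\in\mathcal N$ has $w_i\neq0$, and choose such a $w$ with the smallest support. This support has a dilation. If a proper subset had one too, that subset would support a nonzero $w'\in\mathcal N$, and $w'_i=0$ by the choice of $w$. Subtracting a multiple of $w'$ would shrink the support of $w$ without changing $w_i$, a contradiction. Hence $x_i\in\mathcal D$.

Now (a) implies (b) by Theorem~\ref{thm.weak} and (O), and (b) implies (c) by Theorem~\ref{thm.ctrb}.

Assume (c), and let $w\in\mathcal W$. The space $\mathcal W$ is the direct sum of the kernel and the image of $A^n$ acting on it. Thus $w=w'+w''A^n$ with $w',w''\in\mathcal W$ and $w'A^n=0$. By \eqref{eq.index}, $\rank A^n=\rank A$, so $w'A=0$. Hence $w'\in\mathcal N$, and $w'$ vanishes on $\mathcal T$. By \eqref{eq.restrict} and Lemma~\ref{lem.nil}, $w''A^n$ vanishes on $\mathcal R\supseteq\mathcal T$. So $w$ vanishes on $\mathcal T$, and (O) gives (a).
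\end{proof}

The equivalence of (a) and (b) is the corrected form of \cite[Th.~5]{MDM}. After the edges are reversed, (c) is the observability criterion of \cite{MDAM}, quoted as \cite[Th.~3]{MDM}.

\section{Limits of the Hypotheses}\label{sec.examples}

In each example below, every driver has exactly one outgoing edge, as required in \cite{MDM}. We write $a_{ij}$ for the weight of $x_j\to x_i$.

\begin{example}[An arbitrary diagonalizable realization is not enough]\label{ex.rank}
Take one driver, attached to $x_1$, the targets $\mathcal T=\{x_4,x_5,x_6\}$, and
\[
 A=\begin{bmatrix}
 \star&0&0&0&0&0\\
 \star&0&0&0&0&0\\
 \star&0&0&0&0&0\\
 0&\star&\star&\star&0&0\\
 0&\star&\star&\star&0&0\\
 0&\star&\star&\star&0&0
 \end{bmatrix},
\]
where $\star$ marks a free entry. Set $a_{11}=2$ and all other weights to $1$. This realization has rank $2$ and eigenvalues $2,1,0,0,0,0$, so it is diagonalizable. The maximal rank is $4$.

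All nodes are reachable, $\mathcal G'=\mathcal G$, and each target has the predecessors $x_2,x_3,x_4$. Both conditions of Theorem~\ref{thm.ctrb} therefore hold.

However, in every realization, the $(x_2,x_3)$ part of $A^kB$ is a multiple of $(a_{21},a_{31})^\transp$ for all $k\geq 0$. Let $c_j$ be the $j$th column of $FA$. Then $FB=0$, and each $FA^{k+1}B$ lies in the span of $a_{21}c_2+a_{31}c_3$ and $c_4$. Thus $\rank F\mathcal C\le2<3$. So \cite[Th.~2]{MDM} is false under its literal hypothesis, even if realizations must have nonzero weights.
\end{example}

\begin{example}[Self-edges do not give strong duality]\label{ex.loop}
Take the paths $u\to x_1\to x_2\to x_4\to x_6$ and $x_1\to x_3\to x_5$, with a self-edge at the only target $x_4$. The system is target controllable by Theorem~\ref{thm.ctrb}. Since $x_4$ is the only successor of $x_2$, deleting $x_4$ from a set with a dilation leaves a set with a dilation. Hence $x_4\notin\mathcal D$.

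For any nonzero weights, the vector
\[
 w=\Bigl(0,\,0,\,0,\,1,\,-\frac{a_{42}a_{21}}{a_{53}a_{31}},\,-\frac{a_{44}}{a_{64}}\Bigr)
\]
satisfies $wB=wAB=0$ and $wA^2=0$. By (O), the dual system is not target observable. Assumption~\ref{assump}(ii) therefore cannot replace (i) in Theorem~\ref{thm.strong}, contrary to \cite[Th.~5 and Cor.~1]{MDM}.
\end{example}

\begin{example}[Observability must be generic]\label{ex.generic}
Give each of $x_1,x_2$ its own driver, a self-edge, and edges to $x_3,x_4,x_5$. Let $\mathcal T=\{x_3\}$. The set $\{x_3,x_4,x_5\}$ is a minimal set with a dilation, so $\mathcal T\cap\mathcal D\neq\emptyset$.

Set $a_{32}=2$ and all other weights to $1$. The resulting system matrix is idempotent and has the maximal rank $2$, so Assumption~\ref{assump}(i) holds. For this realization, every $w\in\mathcal W$ satisfies $w_1=w_2=0$ and $w_3+w_4+w_5=2w_3+w_4+w_5=0$. Hence $w_3=0$, and the dual realization is functionally observable. Theorem~\ref{thm.strong} would thus fail if one such realization were enough to define target observability.
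\end{example}

\section{Conclusion}

Counting the parameters in an eigenvector equation explains both obstructions to controllability. A zero eigenvalue forces a dilation, and a nonzero eigenvalue forces an unreachable set. This yields the target controllability criterion when all targets have self-edges or when some realization of maximal rank is diagonalizable. In the latter case it also yields strong duality with generic target observability. For arbitrary networks, the remaining obstruction lies in the Jordan chains at the eigenvalue zero, which we have not characterized.

\appendix

\noindent\textit{Proof of Theorem~\ref{thm.ctrb}.}
We apply (C) to a generic realization. If a target is not reachable, its coordinate vector lies in $\mathcal W$ by \eqref{eq.restrict}, so condition~1 is necessary. Assume from now on that $\mathcal T\subseteq\mathcal R$. An edge into a target belongs to $\mathcal G'$ exactly when it starts in $\mathcal R\cup\mathcal U$. Condition~2 therefore says that no subset of $\mathcal T$ has a dilation in the graph of $(A_1,B_1)$.

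\textit{Sufficiency.} Suppose that condition~2 holds and that some nonzero $w\in\mathcal W$ is supported in $\mathcal T$. By Lemma~\ref{lem.nil},
\[
 w_{\mathcal R}A_1^n=0,\qquad w_{\mathcal R}B_1=0 .
\]

Under (i), property \eqref{eq.index} passes to $A_1$, which is the restriction of $A$ to an invariant subspace. Hence $\rank A_1^n=\rank A_1$, and so $w_{\mathcal R}A_1=0$. By Lemma~\ref{lem.count}(a) applied to $(A_1,B_1)$, the support of $w$ has a dilation in that subsystem. This contradicts condition~2.

Under (ii), give weight $1$ to the self-edges of the targets and weight $0$ to all other edges. For this realization, the target rows of $\hat A_1^n$ are distinct coordinate vectors. By (F1), the target rows of $A_1^n$ are linearly independent. This contradicts $w_{\mathcal R}A_1^n=0$.

\textit{Necessity.} If $\mathcal S\subseteq\mathcal T$ has a dilation in the graph of $(A_1,B_1)$, the rows of $[A_1\;\,B_1]$ indexed by $\mathcal S$ are nonzero in fewer than $|\mathcal S|$ columns. Some nonzero $w$ supported in $\mathcal S$ then satisfies $w_{\mathcal R}A_1=0$ and $w_{\mathcal R}B_1=0$. By \eqref{eq.restrict}, $w\in\mathcal W$, so the system is not target controllable. \hfill$\square$

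\end{document}
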